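# Local Training ADMM with Mini-Batches in a Fixed Order: An Exact Stability Threshold and a Lower Bound on Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*— Local Training ADMM (LT-ADMM) performs $\tau$ gradient steps per communication round. Its published analyses shrink the step-size at least as fast as $1/\tau$. We determine how far this restriction can be relaxed when the steps use mini-batches. We consider $d$-regular graphs, $L$-smooth and $\mu$-strongly convex mini-batch losses, $\tau\ge2$, and a step-size $\gamma$ and penalty $\rho$ with $\gamma(L+2\rho d)<2$. An explicit number $\Gamma$, independent of $\mu$, governs stability. If $\Gamma<1$, the algorithm is exponentially stable for every order of the data. If $\Gamma>1$ and $\mu$ is small, one fixed-order pass per round diverges on a planar ridge regression problem, on every such graph. As $\rho\to0$, the critical value of $\gamma L$ is $4/(1+\sqrt{(\tau^2+2)/3})$. With one fixed-order pass per round, every constant tuning in this range needs $\Omega(L/\mu)$ rounds per digit of accuracy in the worst case. On quadratic losses and a fixed graph, sampling with replacement needs only $O(\sqrt{L/\mu})$, down to its noise floor.**

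## I. Introduction

Agents that train a model over a network often spend more on exchanging parameters than on computing gradients. Local training addresses this imbalance by taking several steps between exchanges [1], and it can reduce the number of rounds from order $L/\mu$ to order $\sqrt{L/\mu}$ [2]. Many analyses, however, reduce the step-size as the number of local steps grows, which may cancel the gain (see the discussion in [3]).

Ren, Bastianello, Johansson and Parisini [4] introduced LT-ADMM, which replaces the proximal update of the distributed ADMM [5] by $\tau$ warm-started gradient steps. They prove linear convergence on regular graphs, with full gradients and conditions that force $\gamma L=O(1/\tau)$. They also suggest mini-batch local solvers and test one numerically. Their later paper [6] analyzes unbiased mini-batches, for a variant with a frozen penalty term and possibly nonconvex costs, under $\gamma L=O(1/\tau^2)$. Inexact local updates are also treated in [7], as bounded additive errors. These results are sufficient conditions, and they do not say whether the step-size must depend on $\tau$.

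We show that the answer depends on the order in which an agent reads its data. For a single learner with strongly convex mini-batch losses, a fixed order is stable up to $\gamma=1/L$ [8]. For ADMM, order is known to matter in other respects. Cyclic updates of three variable blocks can diverge [9], random permutations of the blocks restore convergence in expectation for linear systems [10], and round-robin activation of the agents can be unstable [11]. Here the agents are synchronous, exact ADMM converges, and each local step is a contraction.

Under the assumptions of Section II, the contributions are the following.

- We find the exact boundary of the region of parameters $(\gamma,\rho,\tau)$ in which LT-ADMM is stable for all data orders and all $\mu>0$. Beyond it, we construct divergent two-dimensional examples. In particular, the scaling $\gamma L=O(1/\tau)$ is necessary for small penalties.
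- We prove that with $E$ fixed-order passes per round, no constant tuning has a worst-case rate better than $1-O(E\mu/L)$, however many mini-batches a pass contains.
- We show that on quadratic losses, sampling with replacement is stable for all $\tau$ whenever $\gamma(L+\rho d)<1$, and that it can be tuned to accelerate. The order of the data is therefore the cause of both obstructions.

The convergence proof uses quadratic constraints in the spirit of [12]. The examples are built by choosing a trajectory first and fitting losses to it, as in performance estimation [13]. The weighted telescoping of inner steps is related to gradient sliding [14].

## II. Problem Formulation and Algorithm

### A. Problem formulation

A network of $N\ge2$ agents minimizes $\sum_i f_i(x)$ over $x\in\mathbb R^n$, where $f_i=\frac1m\sum_{l=0}^{m-1}f_{i,l}$ is an average of mini-batch losses. Let $x^*$ be the minimizer, $\mathbf X^*=\mathbf 1_N\otimes x^*$, and
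$$\sigma=\max_{i,l}\|\nabla f_{i,l}(x^*)-\nabla f_i(x^*)\|.$$

*Assumption 1:* Each $f_{i,l}$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$.

*Assumption 2:* The graph is connected, undirected and $d$-regular.

For $m=1$ these are the assumptions of [4]. The regularized logistic losses used there satisfy Assumption 1 for any $m$.

### B. The algorithm

In round $k$, agent $i$ sets $\phi_0=x_{i,k}$ and computes
$$\begin{aligned}
\phi_{t+1}&=\phi_t-\gamma\Big(\nabla f_{i,l(i,k,t)}(\phi_t)+\rho d\,\phi_t-\sum_{j\in\mathcal N_i}z_{ij,k}\Big),\quad 0\le t<\tau,\\
x_{i,k+1}&=\phi_\tau,\qquad z_{ij,k+1}=\tfrac12(z_{ij,k}-z_{ji,k})+\rho x_{j,k+1}.
\end{aligned}\tag{1}$$
We write $\mathbf X_k=\operatorname{col}\{x_{i,k}\}$ and call the indices $l(i,k,t)$ the *schedule*. The *fixed order with $E$ passes* has $\tau=Em$ and $l=t\bmod m$. Under *sampling with replacement*, the indices are independent and uniform.

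*Assumption 3:* $\tau\ge2$, $\gamma,\rho>0$ and $\gamma(L+2\rho d)<2$.

This covers both step-size rules of [4], namely $\gamma<1/(L+\rho d)$ and $\gamma=2/(\mu+L+2\rho d)$. Define
$$h=\gamma L,\quad b=\gamma\rho d,\quad q=1-b,\quad T=\frac2h,\quad a=qT-1,$$
$$S=\sum_{j=0}^{\tau-1}q^j,\qquad \nu_t=\frac{q^{\tau-1-t}}S\quad(0\le t<\tau).$$
The step-size condition in Assumption 3 says that $h<2q$, or equivalently $a>0$. The weights $\nu_t$ sum to one, and $bS=1-q^\tau<1$. Sums weighted by $\nu_t$ run over $0\le t<\tau$.

For a scalar or vector sequence $\psi_0,\dots,\psi_\tau$, put
$$\bar\psi=\sum\nu_t\psi_t,\qquad Q(\psi)=\sum\nu_t\big(a\|\psi_{t+1}-\psi_t\|^2+b\|\psi_t\|^2\big).$$
The *stability index* is
$$\Gamma=\frac MT,\qquad M=\max\{2\bar\psi-Q(\psi):\ \psi\in\mathbb R^{\tau+1},\ \psi_0=\psi_\tau=0\}.\tag{2}$$
It depends only on $(h,b,\tau)$, and it is continuous in $(h,b)$, including at $b=0$. Section IV gives a closed form.

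## III. Convergence Analysis

*Theorem 1:* Let Assumptions 2 and 3 hold.

(i) If $\Gamma<1$, then for all losses satisfying Assumption 1 and every schedule,
$$\|\mathbf X_k-\mathbf X^*\|\le C_0(1-c\mu/L)^k+C_1\sigma .$$
Here $c>0$ depends only on the graph, $h$, $b$ and $\tau$. The constants $C_0,C_1$ do not depend on the schedule, and only $C_0$ depends on the initialization.

(ii) If $\Gamma>1$, then for every sufficiently small $\mu>0$ there are losses
$$f_{i,l}(x)=\tfrac12\langle w_{i,l},x\rangle^2+\tfrac\mu2\|x\|^2,\qquad x\in\mathbb R^2,\quad 0\le l<m=\tau,$$
that satisfy Assumption 1 and $\sigma=0$, and on which the fixed order diverges. Precisely, $\limsup_k\|\mathbf X_k-\mathbf X^*\|^{1/k}>1$ for almost every initialization.

*Corollary 1:* For $\tau\ge2$, let
$$h^*(\tau)=\frac4{1+\sqrt{(\tau^2+2)/3}}.$$
If $\gamma L<h^*(\tau)(1-\gamma\rho d)$, then case (i) applies. If $h^*(\tau)<\gamma L<2$, then case (ii) applies for all sufficiently small $\rho$.

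One can try to avoid divergence by raising $\rho$ instead of lowering $\gamma$. Neither remedy preserves the benefit of taking many steps.

*Theorem 2:* There is a universal constant $C$ with the following property. Fix $0<\mu<L$, a graph satisfying Assumption 2, and parameters satisfying Assumption 3 with $\tau=Em$. There are quadratic losses on $\mathbb R^2$, satisfying Assumption 1 and $\sigma=0$, for which the fixed order gives
$$\limsup_k\|\mathbf X_k-\mathbf X^*\|^{1/k}\ge1-CE\mu/L$$
for almost every initialization.

*Theorem 3:* Let Assumptions 1–3 hold with quadratic losses and $\gamma(L+\rho d)<1$. Under sampling with replacement there is $\varrho<1$ such that
$$\big(\mathbb E\|\mathbf X_k-\mathbf X^*\|^2\big)^{1/2}\le C_0\varrho^k+C_1\sigma .$$
For $\tau=\lceil\sqrt{L/\mu}\,\rceil$, $\gamma=1/(2L)$ and $\rho=L/(d\tau)$, one can take $\varrho=1-c(\lambda_2/d)\sqrt{\mu/L}$. Here $c>0$ is universal and $\lambda_2$ is the smallest positive eigenvalue of the graph Laplacian.

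*Remark 1:* For $m=\tau=\lceil\sqrt{L/\mu}\,\rceil$, the two schedules evaluate the same number of gradients per round. On a fixed graph, they need $\Omega(L/\mu)$ and $O(\sqrt{L/\mu})$ rounds per digit, respectively, over the class of quadratic problems with $\sigma=0$.

*Remark 2:* Shuffling once at the start does not help in high dimension. Take the direct sum of the example of Theorem 1(ii) over all $(\tau!)^N$ relabelings of the agents' mini-batches. Whatever fixed orders the agents choose, one block diverges.

The proofs occupy the rest of this section.

### A. A compact form

Let $\mathbf B$ be $\gamma\rho/2$ times the graph Laplacian, tensored with $\mathbf I_n$. Then $0\preceq\mathbf B\preceq b\mathbf I$, and the range of $\mathbf B$ consists of the vectors whose blocks sum to zero. Set
$$\Lambda_i=-\frac\gamma2\sum_{j\in\mathcal N_i}(z_{ij}-z_{ji}),\qquad v_i=\gamma\sum_{j\in\mathcal N_i}z_{ij}-bx_i .$$
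After the first round, $z_{ij}+z_{ji}=\rho(x_i+x_j)$. Marking the next round by $+$, we can therefore write (1) as
$$\mathbf v=-\mathbf\Lambda-\mathbf B\mathbf X,\qquad \mathbf\Lambda^+=\mathbf\Lambda+\mathbf B\mathbf X^+,\tag{3}$$
together with the local recursion
$$\phi_0=x,\qquad \phi_{t+1}-x=q(\phi_t-x)+v-g_t,\qquad x^+=\phi_\tau.\tag{4}$$
Here $g_t$ is $\gamma$ times the mini-batch gradient at $\phi_t$.

The state is $(\mathbf X,\mathbf\Lambda)$ with $\mathbf\Lambda\in\operatorname{range}\mathbf B$. Since the graph is connected, every such state arises from some choice of the $z_{ij}$. We write $\|\mathbf X\|_B^2=\langle\mathbf X,\mathbf B\mathbf X\rangle$ and $\|\mathbf\Lambda\|_\dagger^2=\langle\mathbf\Lambda,\mathbf B^\dagger\mathbf\Lambda\rangle$.

### B. An identity for the local steps

Every sequence $(u_t)$ satisfies
$$\sum\nu_t(u_{t+1}-qu_t)=(u_\tau-q^\tau u_0)/S.\tag{5}$$
Let $\psi_0=0$, $\psi_\tau=\Delta$, $\delta_t=\psi_{t+1}-\psi_t$ and $D_t=\psi_{t+1}-q\psi_t$. Expanding the squares gives
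$$\|D_t\|^2=q\|\delta_t\|^2+b\big(\|\psi_{t+1}\|^2-q\|\psi_t\|^2\big),$$
$$2\langle D_t,\psi_t\rangle=\big(\|\psi_{t+1}\|^2-q\|\psi_t\|^2\big)+b\|\psi_t\|^2-\|\delta_t\|^2.$$
Hence, by (5),
$$\begin{gathered}
\sum\nu_tD_t=\frac\Delta S,\qquad \sum\nu_t\|D_t\|^2=q\sum\nu_t\|\delta_t\|^2+\frac bS\|\Delta\|^2,\\
2\sum\nu_t\langle D_t,\psi_t\rangle=\frac{\|\Delta\|^2}S+\sum\nu_t\big(b\|\psi_t\|^2-\|\delta_t\|^2\big).
\end{gathered}\tag{6}$$
With $\psi_t=\phi_t-x$, recursion (4) reads $g_t=v-D_t$. Substituting this and using (6) yields
$$2\sum\nu_t\Big(\frac{\|g_t\|^2}h-\langle g_t,\psi_t\rangle\Big)
=T\|v\|^2-\frac{2T}S\langle v,\Delta\rangle+\frac{bT+1}S\|\Delta\|^2+Q(\psi)-2\langle v,\bar\psi\rangle.\tag{7}$$
Both parts of Theorem 1 rest on this identity.

*Lemma 1:* $\displaystyle\Gamma\le\frac{\tau^2-1}{12a(a+1)}$, with equality at $b=0$.

*Proof:* Let $\psi$ be scalar with $\psi_0=\psi_\tau=0$. Then $\sum\nu_tD_t=0$, and summation by parts gives $\sum\nu_t\,tD_t=-q\bar\psi$. Let $W$ be the variance of $t$ under $\nu$. By Cauchy–Schwarz and (6),
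$$q^2\bar\psi^2\le W\sum\nu_tD_t^2\le WqQ(\psi)/a.$$
Thus $M\le W/(qa)$ and $\Gamma\le W/(a(a+1))$.

We have $W=\frac12\mathbb E(t-t')^2$ for independent $t,t'\sim\nu$. The probability that $t-t'=j$ is proportional to $\sinh((\tau-|j|)\ln(1/q))$. For uniform weights it is proportional to $\tau-|j|$. The ratio of the two decreases in $|j|$, so $W$ is at most the uniform variance $(\tau^2-1)/12$.

At $b=0$, the sequence $\psi_t=t(\tau-t)/(2a)$ attains the bound. □

The inequality $12a(a+1)>\tau^2-1$ is equivalent to $h<qh^*(\tau)$. Corollary 1 therefore follows from Lemma 1 and the continuity of $\Gamma$.

### C. A dissipation inequality for one agent

*Lemma 2:* Suppose $\Gamma\le1$ and $0<a\le\tau/2$. There is $\theta\in(0,3/2]$, depending only on $(h,b,\tau)$, such that all vectors satisfying (4) obey
$$\frac{\|x^+\|^2-\|x\|^2}S\le2\langle v,x+\theta\Delta\rangle-b\theta\|\Delta\|^2-2\sum\nu_t\Big(\langle g_t,\phi_t\rangle-\frac{\|g_t\|^2}h\Big),\tag{8}$$
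where $\Delta=x^+-x$.

*Proof:* For $0<t<\tau$ define
$$(\mathcal A\psi)_t=a\big[q(\psi_t-\psi_{t-1})-(\psi_{t+1}-\psi_t)\big]+b\psi_t .$$
When $u_0=0$, the bilinear form associated with $Q$ satisfies
$$Q(\psi,u)=\sum_{t=1}^{\tau-1}\nu_t(\mathcal A\psi)_tu_t+a\nu_{\tau-1}(\psi_\tau-\psi_{\tau-1})u_\tau.\tag{9}$$
So the maximizer $\psi^*$ in (2) solves $\mathcal A\psi^*=1$, and $M=\overline{\psi^*}$.

Let $\chi$ solve $\mathcal A\chi=0$ with $\chi_0=0$ and $\chi_\tau=1$. A solution of $\mathcal Au=0$ with nonnegative end values is nonnegative, because $\mathcal Au<0$ at a negative interior minimum. This applies to $\chi$ and to $1-\chi-b\psi^*$. Summing the latter with weights $\nu_t$ over $0<t<\tau$ gives
$$bM\le1-\nu_0-\bar\chi.\tag{10}$$
Taking $u=(0,1,\dots,1)$ in (9) gives
$$Q(\chi)=Q(\chi,u)=a\nu_0\chi_1+b\bar\chi\ge b\bar\chi.$$

Now write $\psi_t=\phi_t-x=\chi_t\Delta+\psi^\circ_t$, where $\psi^\circ$ vanishes at both ends. By (9), $Q(\psi)=Q(\chi)\|\Delta\|^2+Q(\psi^\circ)$. Applying (2) to each coordinate gives $Q(\psi^\circ)-2\langle v,\overline{\psi^\circ}\rangle\ge-M\|v\|^2$. With $\theta'=T/S+\bar\chi$, the right side of (7) is therefore at least
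$$(T-M)\|v\|^2-2\theta'\langle v,\Delta\rangle+(b\theta'+1/S)\|\Delta\|^2.$$

Set $\theta=\min\{\theta',3/2\}$ and $e=\theta'-\theta$. We claim that $e\le b(T-M)$. If $e=0$, this follows from $\Gamma\le1$. Otherwise, use (10), the identity $1/S-b=q\nu_0$, and $\nu_0\le1/\tau$:
$$b(T-M)\ge bT-1+\nu_0+\bar\chi=\theta'-1-a\nu_0\ge\theta'-\tfrac32=e.$$
It follows that
$$(T-M)\|v\|^2-2e\langle v,\Delta\rangle+be\|\Delta\|^2\ge(e/b)\|v-b\Delta\|^2\ge0.$$
Thus the left side of (7) is at least $-2\theta\langle v,\Delta\rangle+(b\theta+1/S)\|\Delta\|^2$. Substituting $\psi_t=\phi_t-x$ and $\sum\nu_tg_t=v-\Delta/S$ gives (8). □

### D. Proof of Theorem 1(i)

We first choose $h'\in(h,2q)$ at which the hypotheses of Lemma 2 hold. If $a\le\tau/2$, any $h'$ slightly above $h$ works, by continuity. Otherwise, choose $h'$ so that $2q/h'-1=\tau/2$. The index at $h'$ is then below one by Lemma 1.

Consider one round started from two different states, with the same mini-batches. The differences satisfy (3) and (4), and we denote them by the same symbols. Cocoercivity [15, Thm. 2.1.5] gives $\|g_t\|^2\le h\langle g_t,\phi_t\rangle$, and strong convexity gives $\langle g_t,\phi_t\rangle\ge\gamma\mu\|\phi_t\|^2$. Hence
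$$\langle g_t,\phi_t\rangle-\|g_t\|^2/h'\ge(1-h/h')\gamma\mu\|\phi_t\|^2.$$

Take $\theta$ from Lemma 2 at $h'$. By regularity it is the same for all agents. Define
$$\begin{aligned}V&=\|\mathbf X\|^2/S+\theta\|\mathbf\Lambda\|_\dagger^2+(1-\theta)\|\mathbf\Lambda-\mathbf B\mathbf X\|_\dagger^2\\
&=\|\mathbf X\|^2/S+\theta(1-\theta)\|\mathbf X\|_B^2+\|\mathbf\Lambda-(1-\theta)\mathbf B\mathbf X\|_\dagger^2.\end{aligned}$$
This form is positive definite, since $\theta(1-\theta)\ge-3/4$ and $b<1/S$. With $\mathbf\Delta=\mathbf X^+-\mathbf X$, equations (3) give
$$\begin{aligned}-2\langle\mathbf v,\mathbf X^+\rangle&=\|\mathbf\Lambda^+\|_\dagger^2-\|\mathbf\Lambda\|_\dagger^2+\|\mathbf X\|_B^2-\|\mathbf\Delta\|_B^2,\\
-2\langle\mathbf v,\mathbf X\rangle&=\|\mathbf\Lambda\|_\dagger^2-\|\mathbf\Lambda-\mathbf B\mathbf X\|_\dagger^2+3\|\mathbf X\|_B^2.\end{aligned}$$
Combine these with coefficients $\theta$ and $1-\theta$, and sum (8) over the agents. Writing $\mathbf\Phi_t$ for the stacked local iterates, we obtain
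$$V^+-V\le-(3-2\theta)\|\mathbf X\|_B^2-\theta\big(b\|\mathbf\Delta\|^2-\|\mathbf\Delta\|_B^2\big)-2\Big(1-\frac h{h'}\Big)\gamma\mu\sum\nu_t\|\mathbf\Phi_t\|^2.$$

The first two terms are nonpositive. Moreover, $\mathbf\Phi_0=\mathbf X$, and (4) gives $\|\mathbf v\|\le\|\mathbf\Phi_1\|+3\|\mathbf X\|$. By (3), $V\le C'\sum\nu_t\|\mathbf\Phi_t\|^2$, where $C'$ depends only on the graph, $h$, $b$ and $\tau$. Since $\gamma\mu=h\mu/L$, each round contracts the norm $\sqrt V$ by a factor $1-c\mu/L$.

Finally, consider the state $\mathbf X^*$, $\Lambda_i^*=-\gamma\nabla f_i(x^*)$. Each map $\phi\mapsto q\phi-\gamma\nabla f_{i,l}(\phi)$ is $q$-Lipschitz, by cocoercivity and $h<2q$. One round from this state therefore moves each $x_i$ by at most $\gamma S\sigma$, and moves the whole state by $O(\sigma)$. The triangle inequality and a geometric series complete the proof. □

### E. Proof of Theorem 1(ii)

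We construct a false equilibrium, in which all agents agree on a point $x\ne0$ while their local iterates run around closed loops. A small perturbation then turns it into a growing solution. In this subsection and the next, $\nu_t$ and $S$ are defined with $m$ in place of $\tau$.

*Lemma 3:* Let $x\ne0$ and $\sum_iv_i=0$. Suppose that each agent has a solution of (4) with input $v_i$ and $\phi_0=\phi_m=x$ such that
$$\langle g_t,\phi_t\rangle-\|g_t\|^2/h>\gamma\mu\|\phi_t\|^2,\qquad 0\le t<m.\tag{11}$$
Then for each $E\ge1$ there are losses $\frac12\langle w_{i,l},\cdot\rangle^2+\frac\mu2\|\cdot\|^2$, satisfying Assumption 1, for which the fixed order with $E$ passes has a solution $\mathbf X_k=(1+\varepsilon)^k\mathbf X$ with $\varepsilon>0$ and $\mathbf X\ne0$.

*Proof:* Given a pair $(g,\phi)$ satisfying (11), put $g'=g-\gamma\mu\phi$. Then $\langle g',\phi\rangle>\|g\|^2/h$, and
$$\|g'\|^2=\|g\|^2-\gamma\mu\langle g',\phi\rangle-\gamma\mu\langle g,\phi\rangle\le(h-\gamma\mu)\langle g',\phi\rangle.$$
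So the matrix
$$H=\gamma\mu\mathbf I+g'g'^{\top}/\langle g',\phi\rangle\tag{12}$$
satisfies $H\phi=g$ and $\gamma\mu\mathbf I\preceq H\preceq h\mathbf I$. The quadratic form with Hessian $H/\gamma$ is a loss of the required type.

For small $\varepsilon>0$ set
$$\mathbf X=\mathbf 1\otimes x-\frac\varepsilon{1+2\varepsilon}\mathbf B^\dagger\mathbf v,\qquad\mathbf\Lambda=\frac{1+\varepsilon}\varepsilon\mathbf B\mathbf X.$$
Then $-\mathbf\Lambda-\mathbf B\mathbf X=\mathbf v$ and $\mathbf\Lambda+(1+\varepsilon)\mathbf B\mathbf X=(1+\varepsilon)\mathbf\Lambda$. By (3), it suffices to make the local training of agent $i$, with input $v_i$, lead from $x_i$ to $(1+\varepsilon)x_i$.

Replace the ends of its loop by $\phi_0=x_i$ and $\phi_m=x_i+u$, and keep the interior points. Recompute $g_t$ from (4), with $x_i$ in place of $x$. There is $u_0>0$ such that (11) persists for $\|u\|\le u_0$ and all small $\varepsilon$. Define $H_t$ by (12).

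One pass is now an affine map that sends $x_i$ to $x_i+u$. Its linear part $P=(q\mathbf I-H_{m-1})\cdots(q\mathbf I-H_0)$ is continuous in $u$, and $\|P\|\le q$. After $E$ passes the iterate is $x_i+(\mathbf I+P+\dots+P^{E-1})u$, so we need
$$u=\varepsilon(\mathbf I-P^E)^{-1}(\mathbf I-P)x_i.$$
The right side has norm at most $2\varepsilon\|x_i\|/b$, which is below $u_0$ for small $\varepsilon$. Brouwer's fixed point theorem provides a solution. □

We now build the loops. Take a scalar sequence with $\psi_0=\psi_m=0$, and put
$$p_t=1+q\psi_t-\psi_{t+1},\qquad J=\sum\nu_t\big(p_t^2/h-p_t\psi_t\big),\qquad c_t=p_t^2/h-p_t\psi_t-J.$$
Define $\eta_0=0$ and $\eta_{t+1}=q\eta_t-c_t$. Since $\sum\nu_tc_t=0$, (5) gives $\eta_m=0$.

Choose numbers $s_i\in\{1,-1,-2\}$ with zero sum, which is possible for every $N\ge2$. For $R>0$ set
$$x=(0,R),\quad v_i=(s_i,0),\quad\phi_{i,t}=\Big(s_i\psi_t,\ R+\frac{s_i^2\eta_t}R\Big),\quad g_{i,t}=\Big(s_ip_t,\ \frac{s_i^2c_t}R\Big).$$
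These are closed loops satisfying (4), and
$$\langle g_{i,t},\phi_{i,t}\rangle-\frac{\|g_{i,t}\|^2}h=-s_i^2J+\frac{s_i^4}{R^2}\Big(c_t\eta_t-\frac{c_t^2}h\Big).\tag{13}$$
The second coordinate thus converts the single averaged condition $J<0$ into a strict inequality at every step.

For $m=\tau$ and $\psi=\psi^*$, identity (7) with $v=1$ and $\Delta=0$ gives $2J=T-M=T(1-\Gamma)<0$. Fix $R$ so large that (13) is positive for all $i,t$. Then (11) holds for all small $\mu$, and Lemma 3 gives a growing solution.

All these losses are minimized at $0$, so $\sigma=0$ and the iteration is linear. The initializations with $\limsup_k\|\mathbf X_k\|^{1/k}<1+\varepsilon$ form a proper linear subspace, which has measure zero. □

### F. Proof of Theorem 2

By the same subspace argument, it suffices to exhibit one solution with the stated rate. We distinguish three cases and make no attempt to optimize the constants.

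*Case 1: $hS<384$.* Let every loss be $\frac\mu2\|x\|^2$. Starting from consensus with $\mathbf\Lambda=0$, each round multiplies $\mathbf X$ by
$$1-\gamma\mu\sum_{j<\tau}(q-\gamma\mu)^j\ge1-\gamma\mu ES\ge1-384E\mu/L.$$

*Case 2: $\gamma\mu S>10^{-8}$.* Then $b<1/S<10^8\gamma\mu$. Let every loss be $\frac L2\|x\|^2$, so that $x^+=x+s(v-hx)$ with $s=\sum_{j<\tau}(q-h)^j>0$. On an eigenvector of $\mathbf B$ with eigenvalue $\beta\in(0,b]$, the iteration has eigenvalues $1-\zeta$, where
$$\zeta^2-s(h+2\beta)\zeta+s\beta=0.$$
One root has modulus at least $s(h+2\beta)/2$. The other therefore has modulus at most $2\beta/h\le2\cdot10^8\mu/L$. Its eigenvector has a nonzero $\mathbf X$ component, since $\mathbf X=\mathbf X^+=0$ forces $\mathbf\Lambda=0$.

*Case 3: $hS\ge384$ and $\gamma\mu S\le10^{-8}$.* We show that divergence occurs. Since $h<2$, we have $m\ge S>192$. Let $j=\lfloor S/2\rfloor\ge S/3$, and use the loops of Section III-E with
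$$\psi_t=\max\{0,\ j-|t-m+j|\}.$$
Since $bj\le1/2$, we have $q^j\ge1/2$ and $|p_t|\le2$. Also $\bar\psi\ge q^{2j}j^2/S\ge S/36$. The last identity in (6) gives
$$\sum\nu_tp_t\psi_t\ge\bar\psi-\frac b2\sum\nu_t\psi_t^2\ge\frac34\bar\psi\ge\frac S{48}.$$
Hence $J\le4/h-S/48\le-S/96$.

Moreover, $|c_t|\le4S$ and $|\eta_t|\le4S^2$. With $R=256S$, expression (13) is at least $S/192$, while $\|\phi_{i,t}\|\le258S$. Since $192\cdot258^2<10^8$, condition (11) holds and Lemma 3 applies. □

### G. Proof of Theorem 3

As in Section III-D, we consider the difference of two runs with common samples, and we condition on the state at the start of a round. In stacked form,
$$\mathbf\Phi_{t+1}=(q\mathbf I-\mathbf H_t)\mathbf\Phi_t+\mathbf v+b\mathbf X,$$
where the $\mathbf H_t$ are independent, have a common mean $\mathbf H$, and satisfy $\gamma\mu\mathbf I\preceq\mathbf H_t\preceq h\mathbf I$. Put
$$\mathbf y_t=\mathbb E\mathbf\Phi_t,\qquad\mathbf y=\mathbf y_\tau,\qquad\mathcal D=\sum\nu_t\langle\mathbf y_t,\mathbf H\mathbf y_t\rangle.$$

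*The variance.* The deviation $\mathbf e_t=\mathbf\Phi_t-\mathbf y_t$ obeys
$$\mathbf e_{t+1}=(q\mathbf I-\mathbf H_t)\mathbf e_t-(\mathbf H_t-\mathbf H)\mathbf y_t.$$
The two terms are uncorrelated, because $\mathbf e_t$ is centered and independent of $\mathbf H_t$. Thus $\mathbb E\|\mathbf e_{t+1}\|^2\le q^2\mathbb E\|\mathbf e_t\|^2+h\langle\mathbf y_t,\mathbf H\mathbf y_t\rangle$, and
$$\mathbb E\|\mathbf e_\tau\|^2\le hS\mathcal D.\tag{14}$$

*The mean.* The sequence $\mathbf y_t$ is gradient descent with unit step on
$$G(\mathbf u)=\tfrac12\langle\mathbf u,(\mathbf H+b\mathbf I)\mathbf u\rangle-\langle\mathbf v+b\mathbf X,\mathbf u\rangle.$$
Since $h+b<1$, the values $G(\mathbf y_t)$ decrease, and for $t<\tau$,
$$2G(\mathbf y)\le2G(\mathbf y_t)-\|\nabla G(\mathbf y_t)\|^2=q\|\mathbf y_t\|^2-\|\mathbf y_{t+1}\|^2-\langle\mathbf y_t,\mathbf H\mathbf y_t\rangle.$$
Average with weights $\nu_t$, use (5) and $q^\tau/S+b=1/S$, and drop $\langle\mathbf y,\mathbf H\mathbf y\rangle\ge0$. This gives
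$$\big(\|\mathbf y\|^2-\|\mathbf X\|^2\big)/S\le2\langle\mathbf v,\mathbf y\rangle-b\|\mathbf y-\mathbf X\|^2-\mathcal D.\tag{15}$$

*Contraction.* The form $U=\|\mathbf X\|^2/S-\|\mathbf X\|_B^2+\|\mathbf\Lambda\|_\dagger^2$ is positive definite. By (3),
$$U^+-U=\big(\|\mathbf X^+\|^2-\|\mathbf X\|^2\big)/S+2\langle\mathbf\Lambda,\mathbf X^+\rangle+\|\mathbf X\|_B^2.$$
Taking expectations and using (14) and (15),
$$\mathbb EU^+-U\le\|\mathbf y-\mathbf X\|_B^2-\|\mathbf y\|_B^2-b\|\mathbf y-\mathbf X\|^2-(1-h)\mathcal D\le-(1-h)\mathcal D.\tag{16}$$
As before, $\mathbf y_0$ and $\mathbf y_1$ control the state, so $U\le C'\mathcal D$. Each round is therefore a contraction in mean square. Comparison with $(\mathbf X^*,\mathbf\Lambda^*)$ and Minkowski's inequality prove the first claim.

*The tuned rate.* The stated parameters give $h=1/2$ and $b=1/(2\tau)$. Then $q^\tau\ge1/2$, $S\ge\tau/2$ and $\nu_t\ge1/(2\tau)$. Also,
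$$\sum\nu_t\|\mathbf y_t\|^2\le2\tau^2\mathcal D,\qquad\sum\nu_t\|\mathbf H\mathbf y_t\|^2\le\mathcal D/2.$$
With $S_t=\sum_{j<t}q^j$, the recursion gives
$$\mathbf X+S_t\mathbf v=\mathbf y_t+\sum_{j<t}q^{t-1-j}\mathbf H\mathbf y_j.$$
The last sum has norm at most $\tau\sqrt{2\mathcal D}$, so $\sum\nu_t\|\mathbf X+S_t\mathbf v\|^2\le8\tau^2\mathcal D$.

The increments of $S_t$ lie in $[1/2,1]$. Under $\nu$, its mean is thus at most $\tau$, and its variance is at least $(\tau^2-1)/192\ge\tau^2/256$. Consequently $\|\mathbf v\|^2+\|\mathbf X\|^2/\tau^2=O(\mathcal D)$, with a universal constant.

The smallest positive eigenvalue of $\mathbf B$ is $\lambda_2/(4d\tau)$, and $\lambda_2\le2d$. Therefore
$$U\le\frac{2\|\mathbf X\|^2}\tau+\frac{4d\tau}{\lambda_2}\Big(\|\mathbf v\|+\frac{\|\mathbf X\|}{2\tau}\Big)^2=O\Big(\frac{d\tau}{\lambda_2}\Big)\mathcal D.$$
Together with (16), this gives the stated rate. □

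## IV. Numerical Values of the Threshold

The index can be evaluated without optimization. Let $\alpha=\frac12\ln(1/q)$, and define $\omega>0$ by $2\sqrt q\cosh\omega=1+q+b/a$. Solving $\mathcal A\psi^*=1$ gives
$$1-b\psi_t^*=\frac{q^{t/2}\sinh\omega(\tau-t)+q^{(t-\tau)/2}\sinh\omega t}{\sinh\omega\tau}.$$
Summing the geometric series in $M=\overline{\psi^*}$ yields
$$2\Gamma=1+\frac hb-\sqrt{1+\frac hb\Big(2-\frac hq\Big)}\;\frac{\cosh\alpha\tau\,\cosh\omega\tau-1}{\sinh\alpha\tau\,\sinh\omega\tau}.$$

As $\tau\to\infty$ the last fraction tends to one, and the limit of $\Gamma$ exceeds one exactly when $h>4bq$. Thus, if $L>4\rho d(1-\gamma\rho d)$, all sufficiently long passes admit a divergent example. When $L>4\rho d$, this happens for every fixed step-size allowed by Assumption 3, however small.

Table I lists the threshold for small penalties. It also shows the bound $\gamma L<1/(4\sqrt{\tau(\tau-1)})$ implied by condition (16c) of [4].

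**TABLE I.** Bounds on $\gamma L$.

| $\tau$ | 2 | 5 | 10 | 50 | 100 |
|---|---|---|---|---|---|
| Required in [4] (full gradients) | 0.177 | 0.056 | 0.026 | 0.0051 | 0.0025 |
| $h^*(\tau)$ (any schedule, sharp as $\rho\to0$) | 1.657 | 1 | 0.586 | 0.134 | 0.068 |

Since $h^*(\tau)\sim4\sqrt3/\tau$, the ratio of the two rows tends to $16\sqrt3\approx28$. Since $h^*(5)=1$, the rule $\gamma<1/(L+\rho d)$ is safe for every schedule and every penalty when $2\le\tau\le5$. It is not safe for any $\tau\ge6$.

## V. Conclusions

On regular graphs with smooth, strongly convex mini-batch losses, the index $\Gamma$ separates the parameters that make LT-ADMM stable for every data order from those that allow divergence when $\mu$ is small. In the worst case, one fixed-order pass per round gives no acceleration in $L/\mu$, while sampling with replacement gives a square-root acceleration on quadratics.

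The divergence results use distinct mini-batches and do not limit the step-size for full gradients. We have not decided the boundary case $\Gamma=1$ or the exact threshold for a prescribed $\mu$. Reshuffling at every pass and the frozen-penalty variant of [6] also remain to be studied.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" *ICML*, 2022.

[3] Z. Wang and Y. Wang, "Local updates in distributed optimization: Provable acceleration and topology effects," arXiv:2601.03442, 2026.

[4] X. Ren, N. Bastianello, K. H. Johansson, and T. Parisini, "Distributed learning by local training ADMM," *IEEE CDC*, 2024.

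[5] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," *IEEE Trans. Autom. Control*, vol. 66, no. 6, 2021.

[6] X. Ren, N. Bastianello, K. H. Johansson, and T. Parisini, "Communication-efficient stochastic distributed learning," arXiv:2501.13516, 2025.

[7] N. Bastianello, D. Deplano, M. Franceschelli, and K. H. Johansson, "Robust online learning over networks," arXiv:2309.00520, 2023.

[8] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*, 2020.

[9] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, vol. 155, 2016.

[10] R. Sun, Z.-Q. Luo, and Y. Ye, "On the efficiency of random permutation for ADMM and coordinate descent," *Math. Oper. Res.*, vol. 45, 2020.

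[11] S. Zhang, A. Choromanska, and Y. LeCun, "Deep learning with elastic averaging SGD," *NeurIPS*, 2015.

[12] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[14] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, vol. 159, 2016.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
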